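# Approaching Total Variation Distance One with Memoryless Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless strategy turns a labelled Markov decision process (MDP) into a labelled Markov chain, in which two given states have some total variation distance. Kiefer and Tang showed that one can decide, in $\exists\mathbb R$, whether some memoryless strategy makes this distance equal to one. We show that it is undecidable, and in fact $\Pi^0_2$-complete, whether memoryless strategies can bring the distance arbitrarily close to one. Moreover, for every $\varepsilon\in(0,1)$, no algorithm separates the MDPs in which the supremum of the distance is one from those in which it is at most $\varepsilon$. So the supremum cannot be approximated, although the distance under each rational memoryless strategy can. The lower bounds need only two labels and a single state with a choice, which is reachable from both given states.

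## 1 Introduction

Suppose that an observer watches one run of a probabilistic system. Can the observer tell in which of two states the system started? For a *labelled Markov chain (LMC)*, the observer's best possible advantage is the *total variation distance* between the two trace distributions. Chen and Kiefer [5] showed that this distance can be approximated to any precision, and that one can decide in polynomial time whether it equals one.

In a *labelled Markov decision process (MDP)* the distance depends on the strategy that resolves the nondeterminism. For general strategies, even trace equivalence with a given LMC is undecidable [8]. Partly for this reason, Kiefer and Tang [13] considered *memoryless* strategies. They asked whether the distance can be made zero, positive, less than one, or one, both for the total variation distance and for the probabilistic bisimilarity distance. All eight problems turned out to be in $\exists\mathbb R$. Among them is $\mathrm{TV}{=}1$, which asks for a memoryless strategy with total variation distance one.

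A negative answer to $\mathrm{TV}{=}1$ is a weak guarantee of anonymity. It leaves open that a scheduler can make the observer's error probability as small as it likes. The quantity that bounds the observer's advantage is the supremum of the distance over all memoryless strategies. We call it the *value*. In this paper we ask whether the algorithms of [5, 13] extend to the following problems:

- the *value-one problem*, which asks whether the value equals one;
- the *approximation problem*, which asks for the value up to a given error.

We show that neither problem has an algorithm. The value-one problem is $\Pi^0_2$-complete, so neither it nor its complement is semi-decidable. For every $\varepsilon\in(0,1)$, it is undecidable to separate value one from value at most $\varepsilon$, even if the number of states is bounded by a constant depending on $\varepsilon$. Further, no computable function bounds the number of bits that a near-optimal memoryless strategy needs.

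These lower bounds hold for MDPs with two labels in which only one state has a choice, so that a strategy is a single number. As in [13], we compare two states of one MDP under one strategy. Our proof uses that both states can reach the state with the choice.

The closest earlier lower bound is due to Kiefer [12]: it is undecidable whether the distance in an LMC exceeds a given threshold. That result concerns exact comparison. By [5], a reduction that produces LMCs cannot give undecidability at threshold one or with a gap. Minimising the bisimilarity distance is undecidable for general strategies, but $\exists\mathbb R$-complete for memoryless ones [14]. The recent perturbation equivalence problems of Fatmi et al. [7], which also quantify over transition probabilities, are all decidable. The value-one problem for probabilistic automata is undecidable [10], but for partially observable MDPs with memoryless strategies it is NP-complete [1]. So in these neighbouring settings, memoryless strategies lead to decidable problems. For the value of the total variation distance they do not.

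The proof passes through the sum
$$\chi(P,Q)=\sum_w \frac{Q(w)^2}{P(w)},$$
where $P$ and $Q$ are distributions on finite words generated by finite Markov chains. This is one plus their $\chi^2$-divergence. We first build an MDP in which a strategy selects a small probability $x$. The observer gathers evidence about the initial state at a rate of order $\chi(P,Q)\,x^2$, while the system forgets the initial state at a rate of order $x^2$. As a result, the value is one exactly when the sum diverges. We then encode counter machines in such sums. The encoding adds noise to a number whenever it is copied, and we overcome the noise by doubling the number each time.

Some ingredients have precedents. The relation between the $\chi^2$-divergence and the detection of a rare mixture component is classical in statistics. Chistikov et al. [6] proved it undecidable whether the ratio $Q(w)/P(w)$ is *bounded*. Their result does not give ours, since an unbounded ratio is compatible with a finite sum, but we borrow their devices of restarting a computation and of mixing two distributions. Counter machines have been embedded in random walks by Gamarnik [9], and almost-sure termination of general probabilistic programs is $\Pi^0_2$-complete [11].

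Section 3 constructs the MDP and Section 4 encodes counter machines. Section 5 derives the main results. It also shows that the limit versions of the other problems from [13] remain decidable; see Table 1. Section 6 concludes. Two routine proofs are in the appendix.

| Distance | Target | Attained by a strategy [13] | Approached by strategies |
|---|---|---|---|
| total variation | $0$ | $\exists\mathbb R$-complete | same problem (Proposition 14) |
| total variation | $1$ | NP-hard and in $\exists\mathbb R$ | **$\Pi^0_2$-complete** (Theorem 11) |
| bisimilarity | $0$ | NP-complete | same problem (Proposition 14) |
| bisimilarity | $1$ | NP-complete | decidable (Proposition 14) |

**Table 1.** Exact and limit problems for memoryless strategies.

## 2 Preliminaries

An *MDP* $\mathcal D=\langle S,\mathcal A,L,\varphi,\ell\rangle$ has finite sets of states, actions and labels, and a labelling $\ell:S\to L$. For each action $\mathsf m$ available in a state $s$, it has a successor distribution $\varphi(s,\mathsf m)$ with rational probabilities. A *memoryless strategy* $\alpha$ assigns to each state a distribution on its available actions. It induces the LMC $\mathcal D(\alpha)$ with transition probabilities $\tau(s)(t)=\sum_{\mathsf m}\alpha(s)(\mathsf m)\,\varphi(s,\mathsf m)(t)$. We call an MDP *single-choice* if one state has two actions and every other state has one.

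The *trace* of a run is its sequence of labels. Let $\Pr^\alpha_s$ be the distribution on $L^\omega$ of the trace of $\mathcal D(\alpha)$ started in $s$. Define
$$d^\alpha_{\mathit{tv}}(s,t)=\sup_E\big|\Pr\nolimits^\alpha_s(E)-\Pr\nolimits^\alpha_t(E)\big|
\qquad\text{and}\qquad
\mathrm{val}(s,t)=\sup_\alpha d^\alpha_{\mathit{tv}}(s,t),$$
where $E$ ranges over measurable sets and $\alpha$ over memoryless strategies. We use two results of Chen and Kiefer.

- The distance $d^\alpha_{\mathit{tv}}(s,t)$ is the supremum over $n$ of the distances between the distributions of the first $n$ labels [5, Theorem 7].
- For rational $\alpha$, it can be approximated to any given precision [5, Corollary 8].

For distributions $p,q$ on a countable set, we write $\|p-q\|=\frac12\sum_y|p(y)-q(y)|$ for their total variation distance. Their *affinity* is $A(p,q)=\sum_y\sqrt{p(y)q(y)}$. We have $1-A(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Le Cam's inequalities (see [17, Lemma 2.3]) state that
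$$1-A(p,q)\;\le\;\|p-q\|\;\le\;\sqrt{1-A(p,q)^2}. \tag{1}$$
Applying the same randomised map to two distributions does not increase their distance.

A *weighted automaton* over a finite alphabet $\Sigma$ consists of a row vector $\iota$, square matrices $M(\sigma)$ for $\sigma\in\Sigma$, and a column vector $\boldsymbol\beta$, all with nonnegative rational entries. It computes the function $\sigma_1\cdots\sigma_n\mapsto\iota M(\sigma_1)\cdots M(\sigma_n)\boldsymbol\beta$. These functions are effectively closed under sums, pointwise products and, if they vanish on the empty word, the Kleene star [3]. In each case the number of states of the result is bounded in terms of the numbers of states of the arguments.

A *generator* is a weighted automaton that computes a probability distribution on $\Sigma^*$ and satisfies $\iota\mathbf 1=1$ and $\sum_\sigma M(\sigma)\mathbf 1+\boldsymbol\beta=\mathbf 1$. It can be run as a finite Markov chain that prints letters and almost surely stops. A rational convex combination of two generators is a generator. We also use the following standard normalisation.

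**Lemma 1.** *Let a weighted automaton compute $f\not\equiv0$. Let $\lambda>0$ be a rational number such that all row sums of $\lambda\sum_\sigma M(\sigma)$ are less than $1$. Then $Z=\sum_w\lambda^{|w|}f(w)$ is rational. One can compute $Z$ and a generator, with no more states, for $w\mapsto\lambda^{|w|}f(w)/Z$.*

In the sum $\chi(P,Q)$, a term with $Q(w)=0$ counts as $0$, and a term with $P(w)=0<Q(w)$ counts as $\infty$.

The class $\Pi^0_2$ consists of the problems of the form $\forall i\,\exists j\,R(\text{input},i,j)$ with $R$ decidable. Completeness refers to computable many-one reductions.

## 3 From Divergent Sums to Distances

In this section we construct a single-choice MDP whose value is one if and only if $\chi(P,Q)=\infty$. Fix generators for $P$ and $Q$ over $\Sigma$ and an integer $K\ge1$. Write $\chi=\chi(P,Q)$.

The MDP uses the labels in $\Sigma$ and three new labels $a,\circ,\bullet$. It maintains a hidden bit $b$ and repeats Algorithm 1 forever. Here `coin(x)` is true with probability $x$, and all random choices are independent.

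**Algorithm 1.** One round.

```
 1  with probability 1/2:                            // regular round
 2      repeat
 3          with probability 1/2:                    // short segment
 4              print aa; print a word drawn from P
 5          otherwise:                               // timed segment
 6              print a^b
 7              repeat print aa until coin(x)
 8              draw b uniformly from {0,1}
 9              print a^b; print a word drawn from Q
10          print ∘ or •, with probability 1/2 each
11      until • has been printed
12  otherwise:                                       // fake round
13      draw k, k' uniformly from {1,3,...,2K-1};  b := 1-b
14      print a^(k+2);  print a word drawn from Q; print ∘
15      print a^(k'+2); print a word drawn from Q; print •
```

The program needs only finite memory and takes a bounded number of steps between two letters. So it defines a finite MDP: a state consists of the letter just printed, which is its label, and the data needed to continue.

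The bit $b$ is not needed in line 7, because line 8 overwrites it. We can therefore implement line 7 by three states $c,c',c''$ with label $a$. State $c$ prints the first $a$. The second is printed by $c'$, which returns to $c$, or by $c''$, which continues with line 8. State $c$ has two actions. One leads to $c'$. The other leads to $c''$ with probability $\frac1{4K}$ and otherwise to $c'$. No other state has a choice.

Thus memoryless strategies correspond to the numbers $x\in[0,\frac1{4K}]$. Let $s_b$ be the state in which $\bullet$ has just been printed and the bit is $b$. Write $d(x)$ for the distance between $s_0$ and $s_1$ under strategy $x$.

Both kinds of segments print a word $a^{k+2}w$ with $k\ge 0$ and $w\in\Sigma^*$. We call $k$ the *gap*. A segment with gap $k$ changes the bit from $b$ to $b+k \bmod 2$.

This is how information survives the shared state $c$. The MDP forgets the bit there, but the observer learns from the gap whether the new bit equals the old one. So evidence about the current bit is also evidence about the initial bit. Such evidence comes in particular from timed segments with gap $0$, which are possible only if $b=0$ and are hidden among the short segments. Fake rounds work in the opposite direction. With probability of order $K^2x^2$, a regular round prints a word that a fake round could have printed, and the observer loses track of the bit.

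If $x=0$, then the bit has no effect until the first timed segment, which prints $a^\omega$. Hence $d(0)=0$. From now on let $0<x\le\frac1{4K}$, so that every round ends almost surely.

A segment that starts with bit $b$ prints $a^{k+2}w$ with probability
$$T_b(k,w)=\tfrac12\,[k=0]\,P(w)+\tfrac x4\,[k\ge b]\,(1-x)^{\lfloor (k-b)/2\rfloor}\,Q(w), \tag{2}$$
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Indeed, in a timed segment $k$ and $b$ determine both the new bit and the number of iterations of line 7.

Let $R_b$ be the distribution of the word printed by a regular round that starts with bit $b$. Let $F$ be the distribution of the word printed by a fake round. Define
$$H=1-A(T_0,T_1)\qquad\text{and}\qquad \eta=\frac{K^2x^2}{128}.$$
These are the rates of learning and of forgetting. We have $H>0$, since $T_0\ne T_1$.

**Lemma 2.**

1. *We have $H\le(\chi+8)\,x^2/64$ and $\liminf_{x\to0}H/x^2\ge\chi/64$.*
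2. *We have $\frac12A(R_0,R_1)+\frac12=\frac1{1+H}$.*
3. *If $F(o)>0$, then $R_0(o)=R_1(o)$ and $\eta F(o)\le R_0(o)\le2\eta F(o)$.*

*Proof.* For item 1 we split $H=\frac12\sum_{k,w}\big(\sqrt{T_0(k,w)}-\sqrt{T_1(k,w)}\big)^2$ according to the gap. By (2), odd gaps contribute nothing. The gaps $2j$ with $j\ge1$ contribute
$$\frac12\sum_{j\ge1}\frac x4(1-x)^{j-1}\big(1-\sqrt{1-x}\big)^2=\frac18\big(1-\sqrt{1-x}\big)^2\le\frac{x^2}8 .$$
Gap $0$ contributes
$$\frac{x^2}{32}\sum_{w:\,Q(w)>0}\frac{Q(w)^2}{\Big(\sqrt{\frac12P(w)+\frac x4Q(w)}+\sqrt{\frac12P(w)}\Big)^2}.$$
As $x$ decreases to $0$, the denominators decrease to $2P(w)$. By monotone convergence the sum increases to $\chi/2$. This proves both claims.

For item 2, let $o$ consist of the segments $(k_1,w_1),\dots,(k_m,w_m)$ with their separators. Reading the subscripts of $T$ modulo $2$, we have
$$R_b(o)=2^{-m}\prod_{i=1}^mT_{b+k_1+\dots+k_{i-1}}(k_i,w_i).$$
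For each $i$, one of $R_0(o),R_1(o)$ uses $T_0$ and the other uses $T_1$. Hence
$$A(R_0,R_1)=\sum_{m\ge1}2^{-m}(1-H)^m=\frac{1-H}{1+H}.$$

For item 3, the word $o$ has two segments, with gaps $2j+1$ and $2j'+1$ where $j,j'<K$, and with words $w,w'$. Then $F(o)=Q(w)Q(w')/K^2$. For both values of $b$,
$$R_b(o)=\tfrac14\big(\tfrac x4\big)^2(1-x)^{j+j'}Q(w)Q(w')=2\eta\,(1-x)^{j+j'}F(o).$$
Finally, $1\ge(1-x)^{j+j'}\ge1-2Kx\ge\frac12$. ∎

The next two lemmas bound the distance in terms of the ratio of the two rates. Write $\mathrm{par}(o)$ for the sum of the gaps of $o$ modulo $2$. A regular round that prints $o$ adds $\mathrm{par}(o)$ to the bit. A fake round has $\mathrm{par}(o)=0$, so it adds $\mathrm{par}(o)+1$.

**Lemma 3.** *We have $d(x)\le\sqrt{1-(1+H/\eta)^{-2}}$.*

*Proof.* We sample a round in a different way. Given the bit $b$, draw a type and a word $o$ as follows.

| Type | Probability of this type and $o$ | New bit |
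|---|---|---|
| keep | $\frac12\big(R_b(o)-\eta F(o)\big)$ | $b+\mathrm{par}(o)$ |
| flip | $\frac12(1-\eta)F(o)$ | $b+\mathrm{par}(o)+1$ |
| reset | $\eta F(o)$ | uniformly random |

These probabilities are nonnegative by Lemma 2(3). The joint distribution of the word and the new bit is the same as in Algorithm 1.

Call the list of types and words up to and including the first reset the *history*. It is almost surely finite. Let $p_b$ be its distribution from $s_b$. Given the history, the distribution of the trace does not depend on the initial bit. Hence $d(x)\le\|p_0-p_1\|$.

Along any fixed history, the runs from $s_0$ and $s_1$ start each round with opposite bits. So $A(p_0,p_1)$ can be computed round by round. A reset contributes the factor $\eta$. Since $R_0=R_1$ on the support of $F$, the other two types together contribute
$$\tfrac12\big(A(R_0,R_1)-\eta\big)+\tfrac12(1-\eta)=\frac1{1+H}-\eta,$$
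by Lemma 2(2). Therefore
$$A(p_0,p_1)=\sum_{n\ge0}\Big(\frac1{1+H}-\eta\Big)^n\eta=\frac{\eta}{\eta+\frac H{1+H}}\ge\frac1{1+H/\eta}.$$
The claim follows from (1). ∎

**Lemma 4.** *We have $d(x)\ge1-3\sqrt{\eta/H}-2\eta$.*

*Proof.* Consider a modified program in which a regular round flips the bit at its end whenever its word $o$ satisfies $F(o)>0$. By Lemma 2(3), this happens with probability at most $\eta$ in each round. So, from either initial bit, the two programs can be coupled to print the same first $n$ rounds except with probability at most $n\eta$.

In the modified program, a round prints $o$ with probability $\frac12(R_b(o)+F(o))$. The new bit is always $b+\mathrm{par}(o)+[F(o)>0]$. Thus, along any fixed sequence of words, the runs from the two initial bits keep opposite bits. By Lemma 2(2) and (3), the affinity for one round is $\frac12A(R_0,R_1)+\frac12=\frac1{1+H}$. The affinity for $n$ rounds is then $(1+H)^{-n}$.

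The words of the first $n$ rounds can be read off the trace. So (1) and the triangle inequality give
$$d(x)\;\ge\;1-(1+H)^{-n}-2n\eta\;\ge\;1-\frac1{nH}-2n\eta .$$
Take $n=\lceil(H\eta)^{-1/2}\rceil$. ∎

We combine the two bounds in the main theorem of this section.

**Theorem 5.** *Given generators for $P,Q$ and an integer $K\ge1$, one can compute a single-choice MDP with two labels and states $s_0,s_1$ such that:*

1. *$d^\alpha_{\mathit{tv}}(s_0,s_1)<1$ for every memoryless strategy $\alpha$;*
2. *$\mathrm{val}(s_0,s_1)=1$ if and only if $\chi(P,Q)=\infty$;*
3. *$\mathrm{val}(s_0,s_1)\le2\sqrt{\chi(P,Q)+8}\,/K$.*

*Its number of states is bounded in terms of $K$, $|\Sigma|$ and the numbers of states of the generators.*

*Proof.* Take the MDP above. Item 1 follows from Lemma 3 and $d(0)=0$.

Suppose $\chi<\infty$ and put $u=2(\chi+8)/K^2$. By Lemma 2(1) we have $H/\eta\le u$ for all $x$. By Lemma 3, the value is at most $\sqrt{1-(1+u)^{-2}}$. This number is less than $1$ and at most $\sqrt{2u}=2\sqrt{\chi+8}/K$.

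Suppose $\chi=\infty$. By Lemma 2(1) we have $\eta/H\to0$ as $x\to0$. So $d(x)\to1$ by Lemma 4.

To obtain two labels, fix an injective binary code of constant length for the labels. Replace each state by a path that spells the code of its label, and give the actions of the state to the last state on the path. This recodes traces injectively and preserves all distances. ∎

## 4 From Counter Machines to Divergent Sums

In this section we encode the behaviour of a counter machine in a sum $\chi(P,Q)$.

A *counter machine* $\mathcal C$ has counters $1,\dots,r$ with values in $\mathbb N$, where $r\ge1$, and finitely many locations. One location is halting. Each other location has one of the following instructions:

- $\mathrm{inc}(i,q')$: increment counter $i$ and go to $q'$;
- $\mathrm{dec}(i,q',q'')$: if counter $i$ is positive, decrement it and go to $q'$; otherwise go to $q''$.

A *configuration* $(q,\mathbf z)$ consists of a location and a vector $\mathbf z\in\mathbb N^r$. The machine is *mortal* if it halts from every configuration. We use two known results.

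**Theorem 6.**

1. *(Minsky [16]) There are a counter machine $\mathcal U$ and a location $q_0$ such that it is undecidable, given $\mathbf z$, whether $\mathcal U$ halts from $(q_0,\mathbf z)$.*
2. *(Kurtz and Simon [15]; see also [2]) Mortality of counter machines is $\Pi^0_2$-complete.*

We simulate $\mathcal C$ by a random process in which the probability of an execution is a quotient of two weighted automata. The process uses *noise*, by which we mean a random integer $e$ with
$$\Pr(e\ge k)=\frac1{1+2^k},\qquad\text{so that}\qquad\Pr(e=k)=\frac{2^k}{(1+2^k)(1+2^{k+1})}\qquad(k\in\mathbb Z). \tag{3}$$
Every integer has positive probability. For $k\ge1$ we have $\Pr(e\ge k)\le2^{-k}$ and $\Pr(e\le-k)\le2^{1-k}$. Hence $\mathbb E|e|\le3$.

Let $\pi$ be a rational distribution on locations, let $\mathbf z\in\mathbb N^r$, and put $N=144r$. The *noisy machine* for $(\mathcal C,\pi,\mathbf z)$ has two integer registers $u_i,v_i$ for each counter $i$. Below, every occurrence of $e$ is a fresh independent sample of the noise. Each register $\rho$ is initialised to $B_\rho+e$, where
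$$B_{u_i}=2^{z_i+1}N\qquad\text{and}\qquad B_{v_i}=3N.$$
The initial location is drawn from $\pi$. To *double* a register $\rho$ means to execute $\rho:=2\rho+e$. The instructions are executed as follows.

- $\mathrm{inc}(i,q')$: double $u_i$ and go to $q'$.
- $\mathrm{dec}(i,q',q'')$: double $u_i$, double $v_i$, and *test* whether $|u_i|+e\ge|v_i|$. If the test succeeds, double $v_i$ again and go to $q'$. Otherwise go to $q''$.

Informally, counter $i$ is represented by $\lceil\log_2|u_i/v_i|\rceil$. Let $p(\mathcal C,\pi,\mathbf z)$ be the probability that the noisy machine halts.

For the analysis we sample all noise in advance, as $3r$ independent sequences. For a register $\rho$, the sample $e^\rho_0$ is used for its initialisation and $e^\rho_n$ for its $n$th doubling. For a counter $i$, the sample $e^i_n$ is used in a test made when $v_i$ has been doubled exactly $n$ times. There is at most one such test. After $n$ doublings, register $\rho$ holds
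$$2^n\Big(B_\rho+\sum_{j=0}^n2^{-j}e^\rho_j\Big). \tag{4}$$
Let $W$ be the sum of $\sum_{n\ge0}2^{-n}|e_n|$ over all $3r$ sequences. Then $\mathbb EW\le18r$. So $W$ is almost surely finite, and Markov's inequality gives $\Pr(W<N/2)\ge\frac34$.

We write $\delta_q$ for the distribution concentrated on $q$.

**Lemma 7.** *If $\mathcal C$ halts from $(q,\mathbf z)$, then $p(\mathcal C,\delta_q,\mathbf z)\ge\frac34$. Otherwise $p(\mathcal C,\delta_q,\mathbf z)\le\frac14$.*

*Proof.* Suppose $W<N/2$. We show by induction that the noisy machine visits the same locations as $\mathcal C$. Only tests need to be considered.

Take a test for counter $i$ at which $u_i$ and $v_i$ have been doubled $m$ and $n$ times, respectively. By the induction hypothesis, the counter value that $\mathcal C$ tests is $z=z_i+m-n$. By (4),
$$u_i=2^m(2^{z_i+1}N+\theta_1),\qquad v_i=2^n(3N+\theta_2),\qquad e=2^n\theta_3,$$
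where $|\theta_1|+|\theta_2|+|\theta_3|\le W$. Both registers are positive, and
$$2^{-n}(u_i+e-v_i)=2^z(2N+2^{-z_i}\theta_1)-3N-\theta_2+\theta_3 .$$
If $z=0$, this is at most $-N+W<0$. If $z\ge1$, it is at least $N-2W>0$. So the test has the correct outcome. ∎

For the value-one problem we must also control the executions with large noise. These may start with errors, but almost surely they eventually follow a true run of $\mathcal C$ from some configuration.

**Lemma 8.** *Let $\pi$ be the uniform distribution on locations. Then $p(\mathcal C,\pi,\mathbf 0)=1$ if and only if $\mathcal C$ is mortal.*

*Proof.* Suppose that $\mathcal C$ does not halt from $(q,\mathbf z)$. By Lemma 7, there are register contents from which the noisy machine, started in $q$, runs forever with positive probability. The noisy machine for $(\mathcal C,\pi,\mathbf 0)$ starts with this location and these contents with positive probability. Hence $p(\mathcal C,\pi,\mathbf 0)<1$.

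For the converse, we first show that $Y=\sum_{j\ge0}2^{-j}e_j$ has no atoms. Otherwise, let $y$ be an atom of largest mass. Write $Y=e_0+Y'/2$, where $Y'$ is independent of $e_0$ and distributed as $Y$. Then
$$\Pr(Y=y)=\sum_{k\in\mathbb Z}\Pr(e_0=k)\,\Pr\big(Y=2(y-k)\big).$$
So all the infinitely many points $2(y-k)$ have the same positive mass as $y$, which is impossible.

The variables $X_\rho=B_\rho+\sum_{j\ge0}2^{-j}e^\rho_j$ are therefore independent and have no atoms. Almost surely, $W$ is finite, all $X_\rho$ are nonzero, and none of the numbers $\lambda_i=\log_2|X_{u_i}/X_{v_i}|$ is an integer. Fix noise with these properties, and suppose that the execution is infinite. We show that $\mathcal C$ is not mortal.

When $u_i$ and $v_i$ have been doubled $m$ and $n$ times, put
$$\zeta_i=m-n+\lceil\lambda_i\rceil .$$
An increment of counter $i$ raises $\zeta_i$ by one. A decrement instruction for counter $i$ lowers it by one if the test succeeds, and leaves it unchanged otherwise.

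Suppose that counter $i$ is tested infinitely often. Along these tests, both $m$ and $n$ tend to infinity, and $2^{-n}e^i_n\to0$. Dividing by $2^n|X_{v_i}|$ and using (4), the test takes the form
$$2^{\,m-n+\lambda_i}\,(1+o(1))\;\ge\;1+o(1).$$
The exponent stays bounded away from $0$, because $\lambda_i\notin\mathbb Z$. So eventually the test succeeds if and only if $m-n+\lambda_i>0$, that is, if and only if $\zeta_i\ge1$.

Hence, from some point on, every test for every counter $i$ succeeds exactly when $\zeta_i\ge1$. After this point $\zeta_i$ is lowered only when it is positive. It is therefore raised from a negative value only finitely often. Once this has happened for the last time for all counters, the locations together with the values $\max(\zeta_i,0)$ form an infinite run of $\mathcal C$. ∎

Next we write executions as words. The alphabet $\Sigma$ consists of the locations, the register names, and the letters $\oplus$ and $\ominus$. The *log* of an execution records the following events in order.

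- When a register $\rho$ receives a value $j$, we write the *token* $\rho\oplus^j$ if $j\ge0$, and $\rho\ominus^{|j|}$ if $j<0$. The log starts with the tokens of the initialisation, in a fixed order.
- When a location is entered, including the initial one, we write that location.

The outcome of each test can be seen from the number of tokens that its instruction writes. Let $\Lambda$ be the set of logs of halting executions that have positive probability. All register values and both test outcomes are always possible. So membership in $\Lambda$ depends only on the format, on the support of $\pi$, and on the control flow of $\mathcal C$. Hence $\Lambda$ is effectively regular.

**Lemma 9.** *One can compute weighted automata for functions $g,h$ that are positive on $\Lambda$ and zero elsewhere, such that each $y\in\Lambda$ is the log with probability $g(y)/h(y)$. Their numbers of states are bounded in terms of $\mathcal C$ alone.*

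*Proof.* By (3), the probability of $y$ is the product of $\pi(q)$, for the initial location $q$, and the following factors.

- A token of register $\rho$ with value $j$ contributes
$$\frac{2^k}{1+3\cdot2^k+2\cdot2^{2k}}.$$
Here $k=j-B_\rho$ for the first token of $\rho$. For later tokens $k=j-2j'$, where $j'$ is the previous value of $\rho$.
- A test contributes $1/(1+2^k)$ if it succeeds and $2^k/(1+2^k)$ if it fails. Here $k=|v_i|-|u_i|$, evaluated on the two tokens just written.

Let $g(y)$ be $\pi(q)$ times the product of the numerators, and let $h(y)$ be the product of the denominators. In both products, every token and every test contributes a polynomial in its own $2^k$, of degree at most two and with nonnegative coefficients. The following construction applies to both.

Expand the product. A term of the expansion chooses a degree in $\{0,1,2\}$ for each token and each test. The term is the product of the chosen coefficients, a constant $2^{-\delta B_\rho}$ for each initial token of degree $\delta$, and a factor
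$$2^{(\delta-2\delta')j\,\pm\,\delta''|j|} \tag{5}$$
for each token. In (5):

- $j$ is the value of the token and $\delta$ is its degree;
- $\delta'$ is the degree of the next token of the same register, or $0$ if there is none;
- $\delta''$ is the degree of the test that reads the token, or $0$ if there is none;
- the sign is $+$ for the registers $v_i$ and $-$ for the registers $u_i$.

Each token is read by at most one test, because both registers are doubled before each test. As $j$ is written in unary, we obtain (5) by giving each letter $\oplus$ of the token the weight $2^{\delta-2\delta'\pm\delta''}$, and each letter $\ominus$ the weight $2^{-\delta+2\delta'\pm\delta''}$.

The weighted automaton runs a deterministic automaton for $\Lambda$ and makes the following guesses. It guesses the degrees of the initial tokens. At the start of each token, it guesses either that this is the last token of its register, or the degree of the next one. It stores this guess until the register occurs again or the word ends. At the start of each decrement instruction, it guesses the outcome and the degree of the test. It rejects if a guess about an outcome or about the existence of a next token turns out to be wrong.

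With this finite information the automaton can apply all the weights above. Its accepting runs on $y$ correspond one-to-one to the choices of degrees, so their weights sum to the required product. The vector $\mathbf z$ affects only the weights. ∎

Summing the quotients $g(y)/h(y)$ gives the halting probability. To obtain a sum that may diverge, we repeat the execution.

**Theorem 10.** *Given $(\mathcal C,\pi,\mathbf z)$ and $\gamma\in\{1,2\}$, one can compute generators for distributions $P,Q$ such that, with $p=p(\mathcal C,\pi,\mathbf z)$:*

1. *$\chi(P,Q)=\infty$ if and only if $\gamma p\ge1$;*
2. *$\chi(P,Q)\le2$ if $\gamma p\le\frac12$.*

*The size of the alphabet and the numbers of states are bounded in terms of $\mathcal C$ alone.*

*Proof.* A word in $\Lambda$ contains the halting location exactly once, at its end. So every word in $\Lambda^*$ has a unique factorisation $y_1\cdots y_n$ with $y_i\in\Lambda$. Let $\hat g$ and $\hat h$ be the Kleene stars of $\gamma g$ and $h$. They vanish outside $\Lambda^*$ and satisfy
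$$\hat g(y_1\cdots y_n)=\prod_i\gamma g(y_i)\qquad\text{and}\qquad\hat h(y_1\cdots y_n)=\prod_ih(y_i).$$

For a sufficiently small rational $\lambda>0$, Lemma 1 gives generators for
$$Q_0(w)=\frac{\lambda^{|w|}\,\hat g(w)}{Z}\qquad\text{and}\qquad P(w)=\frac{\lambda^{2|w|}\,\hat g(w)\,\hat h(w)}{Z'},$$
where $Z,Z'$ are computable positive rationals. Both distributions have support $\Lambda^*$. Put $\kappa=Z'/Z^2$. The powers of $\lambda$ cancel in $Q_0(w)^2/P(w)$, so Lemma 9 yields
$$\chi(P,Q_0)=\kappa\sum_{w\in\Lambda^*}\frac{\hat g(w)}{\hat h(w)}=\kappa\sum_{n\ge0}(\gamma p)^n .$$

Finally, let $\theta=1/(1+2\kappa)$ and $Q=(1-\theta)P+\theta Q_0$. Expanding the square gives
$$\chi(P,Q)=1-\theta^2+\theta^2\kappa\sum_{n\ge0}(\gamma p)^n .$$
This is infinite exactly when $\gamma p\ge1$. If $\gamma p\le\frac12$, it is at most $1+2\kappa\theta^2\le2$. ∎

## 5 The Limit Problems

In this section we combine the two reductions, and then consider the remaining entries of Table 1.

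**Theorem 11.** *The value-one problem for memoryless strategies is $\Pi^0_2$-complete. It remains $\Pi^0_2$-hard for single-choice MDPs with two labels in which no memoryless strategy attains distance one.*

*Proof.* Let $d_n(\alpha)$ be the distance between the distributions of the first $n$ labels from the two given states. It is continuous in $\alpha$, and it is a computable rational number if $\alpha$ is rational. The value is $\sup_{\alpha,n}d_n(\alpha)$, and the rational strategies are dense. So the value is one if and only if for every $k\ge1$ there are $n$ and a rational $\alpha$ with $d_n(\alpha)>1-\frac1k$. This proves membership in $\Pi^0_2$.

For hardness, let $\mathcal C$ be a counter machine. Apply Theorem 10 with $\pi$ uniform, $\mathbf z=\mathbf 0$ and $\gamma=1$. Then apply Theorem 5 with $K=1$. No memoryless strategy attains distance one in the resulting MDP. With Lemma 8 we obtain
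$$\mathrm{val}(s_0,s_1)=1\iff\chi(P,Q)=\infty\iff p(\mathcal C,\pi,\mathbf 0)=1\iff\mathcal C\text{ is mortal}.$$
The claim follows from Theorem 6(2). ∎

**Theorem 12.** *For every $\varepsilon\in(0,1)$ there is $n\in\mathbb N$ such that the following problem is undecidable. The input is a single-choice MDP with two labels and at most $n$ states, together with states $s,t$. It is promised that either $\mathrm{val}(s,t)=1$ or $\mathrm{val}(s,t)\le\varepsilon$. The question is which of the two holds.*

*Proof.* Take $\mathcal U$ and $q_0$ from Theorem 6(1). Given $\mathbf z$, apply Theorem 10 to $(\mathcal U,\delta_{q_0},\mathbf z)$ with $\gamma=2$. Then apply Theorem 5 with $K=\lceil7/\varepsilon\rceil$. The number of states is bounded independently of $\mathbf z$.

If $\mathcal U$ halts from $(q_0,\mathbf z)$, then $\gamma p\ge\frac32$ by Lemma 7. So $\chi(P,Q)=\infty$ and the value is one. Otherwise $\gamma p\le\frac12$. Then $\chi(P,Q)\le2$, and the value is at most $2\sqrt{10}/K\le\varepsilon$. ∎

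It follows that no algorithm approximates the value within a constant factor, or within a constant additive error smaller than $\frac12$. The additive bound is optimal, as the answer $\frac12$ always has error at most $\frac12$.

If some memoryless strategy makes the distance positive, then a deterministic one does, and it can be found in polynomial time [13]. Reaching any fixed positive distance can be much more expensive. Here the *size* of a rational strategy or an MDP is the length of its binary representation.

**Corollary 13.** *For every computable $f:\mathbb N\to\mathbb N$ and every rational $\varepsilon\in(0,1)$, there is a single-choice MDP $\mathcal D$ with two labels and states $s,t$ such that $\mathrm{val}(s,t)=1$, but $d^\alpha_{\mathit{tv}}(s,t)\le\varepsilon$ for all rational memoryless strategies $\alpha$ of size at most $f(\mathrm{size}(\mathcal D))$.*

*Proof.* Suppose that the claim fails for $f$ and $\varepsilon$. Consider an instance of the problem in Theorem 12 for $\varepsilon/2$. Enumerate the strategies of size at most $f(\mathrm{size}(\mathcal D))$, and approximate their distances within $\varepsilon/8$ using [5]. If the value is one, some approximation exceeds $7\varepsilon/8$. If the value is at most $\varepsilon/2$, none exceeds $5\varepsilon/8$. This contradicts Theorem 12. ∎

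The other limit problems are decidable by standard arguments. The *probabilistic bisimilarity distance* $d^\alpha_{\mathit{pb}}$ is the least fixed point of the monotone map $\Delta_\alpha$ on $[0,1]^{S\times S}$ defined as follows. If $\ell(s)\ne\ell(t)$, then $\Delta_\alpha(d)(s,t)=1$. Otherwise, $\Delta_\alpha(d)(s,t)$ is the minimum of $\sum_{u,v}\omega(u,v)\,d(u,v)$ over all couplings $\omega$ of the successor distributions of $s$ and $t$ in $\mathcal D(\alpha)$.

**Proposition 14.** *The infima of $d^\alpha_{\mathit{tv}}(s,t)$ and of $d^\alpha_{\mathit{pb}}(s,t)$ over memoryless strategies $\alpha$ are attained. It is decidable whether $\sup_\alpha d^\alpha_{\mathit{pb}}(s,t)=1$.*

## 6 Conclusions

We have determined which of the qualitative problems of Kiefer and Tang stay decidable when a target distance only has to be approached. For memoryless strategies, total variation distance one is the only exception. Its limit version is $\Pi^0_2$-complete, and the value admits no nontrivial constant additive or multiplicative approximation. One state with two actions suffices, because its single parameter controls both how fast the observer learns and how fast the system forgets.

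The state with the choice has just two successors, with probabilities $x$ and $1-x$, where $x$ ranges over an interval. So the lower bounds also hold for parametric Markov chains with one parameter. They hold as well for interval Markov chains with one uncertain state, under the semantics in which the probabilities are chosen once and for all.

Our construction needs the runs from both initial states to use the same number $x$, and it enforces this by sharing a state. It does not cover initial states that reach disjoint sets of states, such as the comparison of an MDP with a separate LMC.

## A Proofs of Section 2

*Proof of Lemma 1.* Put $M=\lambda\sum_\sigma M(\sigma)$. Its row sums are less than $1$, so
$$\mathbf v=\sum_{n\ge0}M^n\boldsymbol\beta=(I-M)^{-1}\boldsymbol\beta$$
is a computable nonnegative rational vector. We have $Z=\iota\mathbf v>0$.

States $i$ with $\mathbf v(i)=0$ lie on no accepting run of positive weight, so we delete them. On the remaining states define
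$$\iota'(i)=\frac{\iota(i)\,\mathbf v(i)}Z,\qquad M'(\sigma)(i,j)=\frac{\lambda\,M(\sigma)(i,j)\,\mathbf v(j)}{\mathbf v(i)},\qquad\boldsymbol\beta'(i)=\frac{\boldsymbol\beta(i)}{\mathbf v(i)}.$$
Then $\iota'\mathbf 1=1$. The identity $\mathbf v=M\mathbf v+\boldsymbol\beta$ gives $\sum_\sigma M'(\sigma)\mathbf 1+\boldsymbol\beta'=\mathbf 1$. The entries of $\mathbf v$ cancel along each run. So the new automaton computes $\lambda^{|w|}f(w)/Z$, which is a probability distribution. ∎

## B Proofs of Section 5

*Proof of Proposition 14.* The set of memoryless strategies is compact. The function $\alpha\mapsto d^\alpha_{\mathit{tv}}(s,t)$ is the supremum of the continuous functions $d_n$ from the proof of Theorem 11. It is therefore lower semicontinuous and attains its infimum.

For the bisimilarity distance we use a description in the theory of the reals, in the spirit of [4, 14]. Let $X$ be the set of pairs $(\alpha,d)$ with $d\in[0,1]^{S\times S}$ and $\Delta_\alpha(d)\le d$. Introduce variables for one coupling per pair of equally labelled states. Then $X$ is the projection of a bounded set defined by finitely many polynomial equations and non-strict inequalities. So $X$ is compact and effectively definable in the first-order theory of the reals.

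By the Knaster–Tarski theorem,
$$d^\alpha_{\mathit{pb}}(s,t)=\min\{d(s,t):(\alpha,d)\in X\}.$$
Hence the infimum over $\alpha$ is the minimum of $d(s,t)$ on the compact set $X$. The supremum is one if and only if
$$\forall\varepsilon>0\;\;\exists\alpha\;\;\forall d:\quad(\alpha,d)\in X\implies d(s,t)>1-\varepsilon,$$
where $\alpha$ ranges over memoryless strategies. This is a sentence in the first-order theory of the reals, which is decidable by Tarski's theorem. ∎
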